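\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}

\title{Normalization in spectral clustering for stochastic blockmodels:\\ a short proof of the variance formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering embeds the nodes of a network using the leading eigenvectors of its adjacency matrix, with or without degree normalization. For two-class stochastic blockmodels with degrees growing faster than $\log n$, Sarkar and Bickel [\emph{Ann.\ Statist.} \textbf{43} (2015) 962--990] found the asymptotic within-class variance and between-class distance of both embeddings. Their proof treats the two matrices separately and rests on sharp estimates for individual eigenvalues and eigenvectors. We prove both theorems, at full strength, by one short argument. Subtracting class means removes the signal from the eigenvector equation exactly, and the remaining equation can be solved to first order whenever the noise is of smaller order than the signal. The only outside results used are the inequalities of Weyl and Chebyshev and the scalar Bernstein inequality.
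\end{abstract}

\section{Introduction}

Friendships, citations and hyperlinks are all recorded as networks, and a first question about such data is whether the nodes fall into communities. Spectral clustering answers it by placing the leading eigenvectors of a graph matrix side by side and clustering the rows \cite{luxburg}. The matrix is usually either the adjacency matrix $A$ or its normalization $D^{-1/2}AD^{-1/2}$, where $D$ holds the degrees.

The stochastic blockmodel \cite{holland} is the standard setting for studying this choice. Both methods are consistent under it \cite{rohe,sussman}, so a finer criterion is needed to separate them. Sarkar and Bickel \cite{sb} supplied one by computing, with exact constants, the spread of an embedded class about its center. They found that normalization leaves the distance between the centers asymptotically unchanged and, for many parameter values, reduces the variance by a constant factor.

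In this paper we give a simpler proof of their two main theorems. Let $Q$ be the matrix of leading eigenvectors, and let $H$ be the projection that subtracts class means. The variance of a class is the mean squared length of the corresponding rows of $HQ$. The same projection annihilates the block structure of the expected adjacency matrix. Applying it to the eigenvector equation therefore gives an equation for $HQ$ in which every error term is a vanishing multiple either of the main term or of $HQ$ itself. No rate is needed for the norm of the noise, and so no random matrix theory is needed. The two methods are the cases $s=0$ and $s=1/2$ of one calculation for $D^{-s}AD^{-s}$.

The formulas are due to Sarkar and Bickel, and the linear approximation behind them appears in Tang and Priebe \cite{tp}. What we contribute is the proof.

\section{Preliminaries and relation to previous work}

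We keep the notation of \cite{sb} where possible and suppress dependence on $n$.

\begin{defn}[A stochastic blockmodel]
The $n$ nodes are divided into fixed classes $C_1,C_2$ of sizes $n_1=n\pi$ and $n_2=n(1-\pi)$. Let
\[
B=\begin{pmatrix}\alpha&\gamma\\ \gamma&\beta\end{pmatrix}.
\]
The matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent, and $A_{ij}$ is Bernoulli$(B_{k\ell})$ for distinct $i\in C_k$, $j\in C_\ell$.
\end{defn}

\begin{assumption}\label{ass}
The proportion $\pi$ is bounded away from $0$ and $1$. We have $B=\rho B_0$, where $0<\rho\le1$ and $B_0$ is a fixed matrix with entries in $[0,1]$. Moreover $\alpha\beta\ne\gamma^2$, and $\tau:=n\rho$ satisfies $\tau/\log n\to\infty$. Either $\rho$ is constant, or $\alpha,\beta,\gamma$ are bounded away from one.
\end{assumption}

This covers the semi-sparse regime $\rho\to0$ of \cite{sb} as well as their dense regime, and it is in force throughout.

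Write $P=E[A]$, $W=A-P$ and $\cD=E[D]$. A node of $C_k$ has expected degree $n\mu_k$, where
\[
\mu_1=(\pi-1/n)\alpha+(1-\pi)\gamma,\qquad
\mu_2=\pi\gamma+(1-\pi-1/n)\beta .
\]
As $B_0$ has no zero row, $n\mu_k\asymp\tau$. The centered number of neighbors of $i$ in $C_\ell$ is $\bar d_i^{(\ell)}=\sum_{j\in C_\ell}W_{ij}$.

Eigenvalues are ordered by decreasing absolute value, with ties broken arbitrarily. The two leading eigenvalues of $P$ are $\lambda_1,\lambda_2$. Their orthonormal eigenvectors $\mathbf v_1,\mathbf v_2$ are constant on classes, and $\mathbf v_j$ equals $x_j$ on $C_1$ and $y_j$ on $C_2$. The two leading eigenvalues of $\cD^{-1/2}P\cD^{-1/2}$ are $1$ and $\nu_2$.

We use $\|\cdot\|$ for the Euclidean and operator norms, and order symbols applied to matrices refer to this norm. For a random $Y\ge0$, the notation $X=o_P(Y)$ means $\|X\|\le o_P(1)Y$, and likewise for $O_P$. We write $X\sim Y$ for $X=Y(1+o_P(1))$, and $\asymp$ for equality up to bounded positive factors.

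\subsection{Quality metrics}

Let $Q$ be an $n\times2$ matrix of orthonormal leading eigenvectors, with rows $Q_i$. Put
\[
K_k=\frac1{n_k}\sum_{i\in C_k}Q_i,\qquad
d_{1k}^2=\frac1{n_1}\sum_{i\in C_1}\|Q_i-K_k\|^2 .
\]
We write $\hat d_{1k}^2$ when $Q$ comes from $A$, and $\tilde d_{1k}^2$ when it comes from $D^{-1/2}AD^{-1/2}$. By Lemma~\ref{lem:norm} below, $D$ is invertible with probability tending to one, and we work on that event.

Let $U$ have the two columns $\one_{C_k}/\sqrt{n_k}$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. The projection $H=I-UU^T$ subtracts class means, so
\begin{equation}\label{eq:metrics}
d_{11}^2=\frac1{n_1}\sum_{i\in C_1}\|(HQ)_i\|^2,\qquad
K_k=\frac{e_k^TU^TQ}{\sqrt{n_k}},\qquad
d_{12}^2=d_{11}^2+\|K_1-K_2\|^2 .
\end{equation}

Section~\ref{sec:main} states the theorems. Section~\ref{sec:common} contains all of the analysis, and Sections~\ref{sec:unnorm} and~\ref{sec:norm} evaluate the resulting $2\times2$ formula for the two methods.

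\subsection{Relation to previous work}

For the unnormalized method, Sarkar and Bickel \cite[Section~5]{sb} prove $\hat\lambda_j=\lambda_j+O_P(1)$ for the empirical eigenvalues, by a two-dimensional version of the iteration of F\"uredi and Koml\'os \cite{fk}. They also need second-order bounds on the overlaps between empirical and population eigenvectors and on the class averages of the residuals. For the normalized method \cite[Section~6]{sb} they use the closed form of the first eigenvector, construct a trial second eigenvector, improve it by a power step, and expand the result entrywise. Most of these estimates are proved in a supplement. Our argument needs none of them.

Tang and Priebe \cite{tp} linearize both embeddings for random dot product graphs, and obtain central limit theorems and within-block variances. The matrix $L$ in Lemma~\ref{lem:lin} is their linear term, up to the scaling of the embedding. Their setting requires $B$ to be positive semidefinite and $\tau/\log^4n\to\infty$, and it uses the spectral norm bounds of Lu and Peng \cite{lp}. Park and Hao \cite{ph} carry this approach to $D^{-s}AD^{-s}$ in the same model, with $\tau/\log^2n\to\infty$. Degree powers were used earlier by Ali and Couillet \cite{ac}, and Fan et al.\ \cite{fan} analyze them through local laws at higher polylogarithmic degrees. For additive noise, entrywise linearizations are given in \cite{afwz,ctp}. The results of \cite{afwz,ctp,fan,ph,tp} describe individual rows, which is more than \eqref{eq:metrics} requires.

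We borrow three ideas. The approximate commutation \eqref{eq:comm} is a standard device; see \cite{ctp}. Absorbing the action of the noise on a residual into the residual itself is done for Erd\H os--R\'enyi graphs in \cite[Section~4]{sb}. Bounding an operator norm through degrees and edge counts goes back to Kahn and Szemer\'edi \cite{fks}, and Lemma~\ref{lem:norm} is a crude continuous version of the level-set argument of Bilu and Linial \cite[Lemma~3.3]{bl}.

Besides Chebyshev's inequality, we use the following two facts without proof.
\begin{itemize}
\item \emph{Weyl's inequality} \cite{hj}. For symmetric matrices $X,Y$, the $j$th largest absolute eigenvalues of $X$ and $Y$ differ by at most $\|X-Y\|$.
\item \emph{Bernstein's inequality} \cite{blm}. If $X$ is a sum of independent centered real variables bounded by $c$ in absolute value, and $\operatorname{Var}X\le\sigma^2$, then $\Pr(|X|>t)\le2\exp\{-t^2/(2\sigma^2+2ct/3)\}$ for $t>0$.
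\end{itemize}

\section{Main results}\label{sec:main}

The following are the two main theorems of \cite{sb}. They are stated there for $\gamma>0$, a restriction we do not need.

\begin{thm}\label{thm:unnorm}
Under Assumption~\ref{ass}, $\hat d_{12}^2\sim 1/(n\pi(1-\pi))$ and
\[
\hat d_{11}^2\sim
\Bigl(\frac{x_1^2}{\lambda_1^2}+\frac{x_2^2}{\lambda_2^2}\Bigr)n\pi\alpha(1-\alpha)
+\Bigl(\frac{y_1^2}{\lambda_1^2}+\frac{y_2^2}{\lambda_2^2}\Bigr)n(1-\pi)\gamma(1-\gamma).
\]
\end{thm}

\begin{thm}\label{thm:norm}
Under Assumption~\ref{ass}, $\tilde d_{12}^2\sim 1/(n\pi(1-\pi))$ and
\[
\tilde d_{11}^2\sim
\frac{n\pi\alpha(1-\alpha)}{n^3\pi\mu_1^2}\Bigl(\frac14+\frac{(1-\pi)\gamma}{\mu_1\nu_2^2}\Bigr)
+\frac{n(1-\pi)\gamma(1-\gamma)}{n^3\mu_1^2}\Bigl(\frac1{4\pi}+\frac{\pi\alpha}{(1-\pi)\mu_2\nu_2^2}\Bigr).
\]
\end{thm}

The statements for $C_2$ follow by relabeling. The zero communication case $\gamma=0$, which has its own proof in \cite{sb}, and the completely dissociative case are both contained in the next statement.

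\begin{cor}\label{cor:four}
If $\gamma=0$ or $\alpha=0$, then $\hat d_{11}^2\sim4\tilde d_{11}^2$.
\end{cor}

\section{Analysis shared by the two methods}\label{sec:common}

We need a linearization of $HQ$, a proof that the noise is small, and a law of large numbers. The first lemma is the main step, and it uses no independence.

\begin{lem}\label{lem:lin}
Fix $s\in\mathbb R$. Let $\Gamma$ be a symmetric $2\times2$ matrix with $\Gamma,\Gamma^{-1}=O(1)$. Let $N$ be a random symmetric matrix and $\Delta$ a random diagonal matrix such that, for some positive sequence $\eta$,
\begin{equation}\label{eq:hyp}
N,\ \Delta=o_P(1),\qquad NU,\ \Delta U=O_P(\eta).
\end{equation}
Put $T=(I+\Delta)^s$ and $M=T^{-1}(U\Gamma U^T+N)T^{-1}$. Let $MQ=Q\Lambda$, where the diagonal matrix $\Lambda$ holds the two leading eigenvalues of $M$ and $Q^TQ=I$. Then $\Lambda^{-1}=O_P(1)$, the singular values of $V=U^TQ$ are $1+o_P(1)$, and
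\begin{equation}\label{eq:lin}
HQ=HLV+o_P(\eta),\qquad\text{where }L=NU\Gamma^{-1}-s\Delta U .
\end{equation}
\end{lem}

\begin{proof}
Write $Q=UV+R$ with $R=HQ$. Since $M=U\Gamma U^T+o_P(1)$, Weyl's inequality gives $\Lambda^{-1}=O_P(1)$. We also have $Q\Lambda=U\Gamma V+o_P(1)$. Multiplying on the left by $H$ and by $U^T$, we obtain
\begin{equation}\label{eq:comm}
R=o_P(1),\qquad V\Lambda^{-1}=\Gamma^{-1}V+o_P(1).
\end{equation}
In particular $V^TV=I-R^TR=I+o_P(1)$.

Now multiply $Q=MQ\Lambda^{-1}$ on the left by $HT$. Since $HU=0$, the signal disappears:
\begin{equation}\label{eq:key}
HTQ=HNT^{-1}Q\Lambda^{-1}.
\end{equation}
Expanding $(1+z)^{\pm s}$ at $z=0$ in each diagonal entry gives
\[
TQ=Q+s\Delta Q+o_P(\|\Delta Q\|),\qquad T^{-1}Q=Q+O_P(\|\Delta Q\|).
\]
As $N=o_P(1)$, equation \eqref{eq:key} becomes
\[
R=HNQ\Lambda^{-1}-sH\Delta Q+o_P(\|\Delta Q\|).
\]
Substitute $Q=UV+R$ on the right. Both $NR$ and $\Delta R$ are $o_P(\|R\|)$, so \eqref{eq:hyp} and \eqref{eq:comm} yield
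\[
R=HLV+o_P(\eta+\|R\|).
\]
Since $L=O_P(\eta)$, taking norms gives $(1-o_P(1))\|R\|\le O_P(\eta)$. Hence $R=O_P(\eta)$, and \eqref{eq:lin} follows.
\end{proof}

The first half of \eqref{eq:hyp} asks for no rate. It could be read off from Oliveira's bound \cite{oliveira} and the concentration of degrees, but so weak a statement has a direct proof.

\begin{lem}\label{lem:norm}
We have $D-\cD=o_P(\tau)$ and $W=o_P(\tau)$.
\end{lem}

\begin{proof}
Let $\varepsilon=(18\log n/\tau)^{1/2}\to0$, and take $n$ so large that $\varepsilon\le1$. For sets of nodes $S,S'$, put $W(S,S')=\one_S^TW\one_{S'}$. If $|S|\le m$, this is a sum of independent centered terms bounded by $2$, with variance at most $2m\tau$. By Bernstein's inequality,
\[
\Pr\bigl(|W(S,S')|>\varepsilon\tau m\bigr)\le2e^{-\varepsilon^2\tau m/6}=2n^{-3m}.
\]
Apply this with $m=1$ to the $n$ pairs $(\{i\},\{1,\dots,n\})$, and for each $m\ge1$ to the at most $n^{2m}$ pairs of nonempty sets of size at most $m$. With probability $1-O(1/n)$ we get $\|D-\cD\|\le\varepsilon\tau$ and, for all $S,S'$,
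\begin{equation}\label{eq:three}
|W(S,S')|\le\tau\min\bigl\{2|S|,\ 2|S'|,\ \varepsilon(|S|+|S'|)\bigr\}.
\end{equation}
The first two bounds hold because all degrees and expected degrees are then at most $2\tau$.

Let $\phi,\psi$ be nonnegative vectors of norm at most one, with level sets $S_u=\{i:\phi_i>u\}$ and $S'_v=\{j:\psi_j>v\}$. Then
\[
\phi^TW\psi=\int_0^\infty\!\!\int_0^\infty W(S_u,S'_v)\,du\,dv,\qquad
\int_0^\infty u|S_u|\,du\le\frac12,\qquad\int_0^\infty v|S'_v|\,dv\le\frac12 .
\]
Use the first bound in \eqref{eq:three} where $v<\sqrt\varepsilon\,u$, and the second where $u<\sqrt\varepsilon\,v$. Elsewhere $v\le u/\sqrt\varepsilon$ and $u\le v/\sqrt\varepsilon$, and we use the third. Each region contributes at most $\tau\sqrt\varepsilon$ in absolute value. Splitting arbitrary unit vectors into positive and negative parts gives $\|W\|\le12\tau\sqrt\varepsilon$.
\end{proof}

The last ingredient is a second moment calculation.

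\begin{lem}\label{lem:lln}
If $h\in\mathbb R^n$ is deterministic with uniformly bounded entries, then
\[
\sum_{i\in C_1}(HWh)_i^2=\sum_{i\in C_1}\sum_jP_{ij}(1-P_{ij})h_j^2+o_P(n\tau).
\]
\end{lem}

\begin{proof}
The left side equals
\[
\sum_{i\in C_1}\sum_jh_j^2W_{ij}^2
+2\sum_{i\in C_1}\sum_{j<j'}h_jh_{j'}W_{ij}W_{ij'}
-\frac1{n_1}\bigl(\one_{C_1}^TWh\bigr)^2 .
\]
The first term has the stated mean. Grouped by edges, it is a sum of independent variables, with variance $O(n^2\rho)=O(n\tau)$. The nonzero products in the second term are indexed by distinct pairs of distinct edges, so they are centered and uncorrelated, and the variance is $O(n^3\rho^2)=O(n\tau^2)$. Finally, $\one_{C_1}^TWh$ is centered with variance $O(n\tau)$, so the third term is $O_P(\tau)$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Derivation of the distance formulas for any power of the degrees}

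Fix $s$. The diagonal matrix $F=\tau^{s-1/2}\cD^{-s}$ takes a constant value $f_k\asymp\tau^{-1/2}$ on $C_k$. Define $\Gamma=U^TFPFU$, that is,
\[
\Gamma_{kk}=f_k^2(n_k-1)B_{kk},\qquad \Gamma_{12}=\Gamma_{21}=f_1f_2\sqrt{n_1n_2}\,\gamma .
\]
This is $B_0+O(1/n)$ multiplied on both sides by a diagonal matrix with entries $f_k\sqrt{n_k\rho}\asymp1$. Hence $\Gamma,\Gamma^{-1}=O(1)$. The answer will be expressed through the two vectors
\begin{equation}\label{eq:g}
g_\ell=\frac{f_1f_\ell}{\sqrt{n_\ell}}\,\Gamma^{-1}e_\ell-\frac{s}{n\mu_1\sqrt{n_1}}\,e_1=O\Bigl(\frac1{\tau\sqrt n}\Bigr),\qquad \ell=1,2 .
\end{equation}

\begin{prop}\label{prop}
For the leading eigenvectors of $D^{-s}AD^{-s}$, we have $d_{12}^2\sim1/n_1+1/n_2$ and
\begin{equation}\label{eq:master}
d_{11}^2=\sum_{\ell}n_\ell B_{1\ell}(1-B_{1\ell})\|g_\ell\|^2+o_P\Bigl(\frac1{n\tau}\Bigr).
\end{equation}
If $\|g_\ell\|^2\asymp1/(n\tau^2)$ for each $\ell$, then $d_{11}^2\sim\sum_{\ell}n_\ell B_{1\ell}(1-B_{1\ell})\|g_\ell\|^2$.
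\end{prop}

\begin{proof}
In Lemma~\ref{lem:lin}, take
\[
N=FAF-U\Gamma U^T,\qquad \Delta=D\cD^{-1}-I,\qquad \eta=\tau^{-1/2},
\]
so that $M=\tau^{2s-1}D^{-s}AD^{-s}$.

\smallskip\noindent\emph{Verification of \eqref{eq:hyp}.}
The symmetric matrices $F$ and $P$ preserve the space of vectors constant on classes, so they commute with $H$. Thus $U\Gamma U^T=FP(I-H)F$, which gives $N=F(W+PH)F$ and $NU=FWFU$. Also $\|PH\|\le\rho$, because $P$ is blockwise constant apart from its zero diagonal. Lemma~\ref{lem:norm} now gives $N,\Delta=o_P(1)$. For $i\in C_k$, the $i$th rows of $NU$ and $\Delta U$ are
\begin{equation}\label{eq:rows}
(NU)_i=\sum_\ell\bar d_i^{(\ell)}\,\frac{f_kf_\ell}{\sqrt{n_\ell}}\,e_\ell^T,\qquad
(\Delta U)_i=\sum_\ell\bar d_i^{(\ell)}\,\frac{1}{n\mu_k\sqrt{n_k}}\,e_k^T .
\end{equation}
Since $E[(\bar d_i^{(\ell)})^2]\le\tau$, both matrices have expected squared Frobenius norm $O(1/\tau)$. This proves \eqref{eq:hyp}.

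\smallskip\noindent\emph{Derivation of $d_{11}^2$.}
The matrices in \eqref{eq:lin} have two columns, so that equation also holds in Frobenius norm. As $L=O_P(\tau^{-1/2})$ and $VV^T=I+o_P(1)$, equation \eqref{eq:metrics} gives
\[
n_1d_{11}^2=\sum_{i\in C_1}\|(HL)_i\|^2+o_P(1/\tau).
\]
By \eqref{eq:rows}, $L_i=\sum_\ell\bar d_i^{(\ell)}g_\ell^T$ for $i\in C_1$. Thus the $r$th column of $\tau\sqrt n\,L$ agrees on $C_1$ with $Wh$, where $h_j=\tau\sqrt n\,e_r^Tg_\ell$ for $j\in C_\ell$. Apply Lemma~\ref{lem:lln} to each column and add. The result is \eqref{eq:master}, since the missing terms $j=i$ change it by only $O(1/(n^2\tau))$.

\smallskip\noindent\emph{Derivation of $d_{12}^2$.}
By \eqref{eq:metrics} and $VV^T=I+o_P(1)$,
\[
\|K_1-K_2\|^2=\bigl\|V^T\bigl(e_1/\sqrt{n_1}-e_2/\sqrt{n_2}\bigr)\bigr\|^2\sim 1/n_1+1/n_2 .
\]
The other part of $d_{12}^2$ is $d_{11}^2=O_P(1/(n\tau))$, which is negligible.

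\smallskip\noindent\emph{The relative error.}
Suppose that $\|g_\ell\|^2\asymp1/(n\tau^2)$ for each $\ell$. By Assumption~\ref{ass}, the sum in \eqref{eq:master} has exact order $1/(n\tau)$, and we are done, unless $\rho$ is constant and every $B_{1\ell}$ is $0$ or $1$. In that case the sum is zero, and for distinct $i,j\in C_1$ the vector $\one_{\{i\}}-\one_{\{j\}}$ is an eigenvector of $M$ with eigenvalue $-\alpha f_1^2\to0$. As $\Lambda^{-1}=O_P(1)$, with probability tending to one all these vectors are orthogonal to the columns of $Q$, and then $d_{11}^2=0$ as well.
\end{proof}

Since $1/n_1+1/n_2=1/(n\pi(1-\pi))$, both formulas for $d_{12}^2$ are proved. It remains to compute $\|g_1\|^2$ and $\|g_2\|^2$. Note that $FPF=U\Gamma U^T+FPHF$, where the second term has norm $O(1/n)$ and vanishes on the columns of $U$. So for large $n$ the leading eigenvalues of $FPF$ are those of $\Gamma$, and their eigenvectors lie in the span of $U$.

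\section{Analysis of the unnormalized method}\label{sec:unnorm}

\begin{proof}[Proof of Theorem~\ref{thm:unnorm}]
Take $s=0$. Then $g_\ell=(\tau\Gamma)^{-1}e_\ell/\sqrt{n_\ell}$, so $\|g_\ell\|^2\asymp1/(n\tau^2)$. The matrix $\tau\Gamma=U^TPU$ has eigenvalues $\lambda_j$ and orthonormal eigenvectors $U^T\mathbf v_j=(\sqrt{n_1}\,x_j,\sqrt{n_2}\,y_j)^T$. Expanding $e_\ell$ in this basis gives
\[
\|g_1\|^2=\frac{x_1^2}{\lambda_1^2}+\frac{x_2^2}{\lambda_2^2},\qquad
\|g_2\|^2=\frac{y_1^2}{\lambda_1^2}+\frac{y_2^2}{\lambda_2^2}.
\]
Now apply Proposition~\ref{prop}.
\end{proof}

\section{Analysis of the normalized method}\label{sec:norm}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Take $s=1/2$, and put
\[
a=\frac{(1-\pi)\gamma}{\mu_1},\qquad b=\frac{\pi\gamma}{\mu_2},\qquad
t=\sqrt{\frac{\pi\mu_1}{(1-\pi)\mu_2}},
\]
so that $b=t^2a$. Then
\[
\Gamma=\begin{pmatrix}1-a&ta\\ ta&1-b\end{pmatrix}
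\]
has eigenvalues $1$ and $\nu_2=\det\Gamma=1-a-b$. Inverting $\Gamma$ in \eqref{eq:g} gives
\[
n\mu_1\sqrt{n_1}\,g_1=\frac1{\nu_2}\binom{1-b}{-ta}-\frac{e_1}2,\qquad
n\mu_1\sqrt{n_1}\,g_2=\frac1{\nu_2}\binom{-b}{t(1-a)}-\frac{e_1}2 .
\]
Using $1-b-\nu_2=a$ in the first line and $b+\nu_2=1-a$ in the second, we find
\begin{align*}
n^3\pi\mu_1^2\|g_1\|^2&=\frac14+\frac{(1-b)^2+ab-(1-b)\nu_2}{\nu_2^2}=\frac14+\frac{a}{\nu_2^2},\\
n^3\pi\mu_1^2\|g_2\|^2&=\frac14+\frac{b^2+t^2(1-a)^2+b\nu_2}{\nu_2^2}=\frac14+\frac{t^2(1-a)}{\nu_2^2}.
\end{align*}
Here $t^2(1-a)=\pi(\pi-1/n)\alpha/((1-\pi)\mu_2)$. Both lines are at least $1/4$, so $\|g_\ell\|^2\asymp1/(n\tau^2)$. Apply Proposition~\ref{prop}. All terms are nonnegative, so replacing $\pi-1/n$ by $\pi$ changes the sum by a factor $1+O(1/n)$, and this gives the stated formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
Nodes of $C_1$ now link to a single class $C_\ell$, so only that term of \eqref{eq:master} is present. We have $\Gamma e_1=f_1f_\ell\,n\mu_1\sqrt{n_1/n_\ell}\,e_\ell$, and hence $g_\ell=(1-s)e_1/(n\mu_1\sqrt{n_1})$. Compare $s=0$ with $s=1/2$ in Proposition~\ref{prop}.
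\end{proof}

\section{Summary and discussion}

Both theorems of Sarkar and Bickel follow from the identity \eqref{eq:key}, a qualitative bound on the noise, and a second moment calculation. Sharp eigenvalue estimates are unnecessary because the within-class variance is unchanged by rotating the embedding or translating a class, and the projection $H$ lets us avoid estimating either to second order.

Formula \eqref{eq:g} also shows what normalization does. Its first term is the displacement of a node caused by one additional neighbor in $C_\ell$, and its second term is the correction caused by the increase in that node's degree. When a class links to only one class, the two terms are parallel and the variance is multiplied by $(1-s)^2$. At $s=1/2$ this is the factor of four.

Section~\ref{sec:common} uses neither the signs of the eigenvalues of $\Gamma$, nor a gap between them, nor the fact that there are two classes. Proposition~\ref{prop} therefore holds, with the same proof, for any fixed number of classes of size proportional to $n$ and any invertible $B_0$. This includes the case of repeated eigenvalues raised in the discussion of \cite{sb}.

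The argument controls averages over a class. It does not give the row-wise limit laws of \cite{ctp,fan,ph,tp}, or the $O_P(1)$ eigenvalue deviations that \cite{sb} obtain along the way to their main theorems.

\end{document}
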